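\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\DeclareMathOperator{\dens}{dens}

\title{A quasi-polynomial approximation scheme for global EDF schedulability\\ of bounded-density sporadic task sets on a fixed number of processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact schedulability tests for sporadic tasks under global EDF explore automata of exponential size, even with antichain techniques. Efficient tests are only known to be accurate up to a speed factor of about $2-1/m$ on $m$ processors. We show that, for fixed $m$ and $\varepsilon>0$ and real-valued release times, the least speed at which global EDF schedules a constrained-deadline task set can be computed in quasi-polynomial time, with an error of at most $\varepsilon$ times the total density. This gives a $(1+\varepsilon)$-approximation for every implicit-deadline task set, and a test arbitrarily close to exact for constrained-deadline sets of bounded total density. Nothing is assumed about the number, precision or range of the deadlines. The main step is a rounding theorem: although an EDF schedule depends on the last digits of the deadlines, the worst case over all release sequences is nearly preserved by a rounding that leaves polylogarithmically many deadlines in each range $[x,2x)$.
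\end{abstract}

\section{Introduction}

We study how accurately one can decide whether global EDF meets all deadlines of a sporadic task set on identical processors, without exploring exponentially many states.

No critical instant is known for this problem. Baker and Cirinei~\cite{BC} obtained an exact test by searching an automaton that represents all release sequences. Lindstr\"om, Geeraerts and Goossens~\cite{LGG} made the search much faster by means of a simulation relation and antichains. The worst case remained exponential, and they asked for stronger simulation relations and whether other approaches are possible.

Sufficient tests are efficient but pessimistic. Let $s^*(\tau)$ be the least processor speed at which global EDF schedules the task set $\tau$. The test of Bonifaci, Marchetti-Spaccamela and Stiller~\cite{BMS} determines $s^*(\tau)$ up to a factor $2-1/m+\varepsilon$. Its analysis compares EDF with an optimal scheduler, and $2-1/m$ is the worst-case gap between the two on sets of jobs~\cite{PSTW}. To get arbitrarily close to the exact test, one has to analyse the worst case of EDF itself.

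\paragraph{Related work.}
The antichain method was extended to arbitrary deadlines in~\cite{GGL}, and Sun and Lipari~\cite{SL} used a related preorder for fixed priorities in continuous time. Bonifaci and Marchetti-Spaccamela~\cite{BM} gave an exact discrete-time test in polynomial space. Well-known sufficient tests include~\cite{GFB,BCL}. On one processor, exact EDF analysis with constrained deadlines is coNP-hard~\cite{ER,EY}, but it has an approximation scheme~\cite{AS} that relies on the demand criterion. For $m\ge2$ we know of no published approximation scheme for $s^*(\tau)$.

We borrow several ideas. Monotonicity of priority-driven schedules is due to Ha and Liu~\cite{HL}, and its link with $\ell_1$-contraction is in the spirit of Crandall and Tartar~\cite{CT}. We also use the shifting technique~\cite{HM}, linear grouping~\cite{FL} and an entropy increment argument~\cite{Tao}.

\paragraph{This research.}
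For fixed $m$ and $\varepsilon$, we compute $s^*(\tau)$ up to an error $\varepsilon\sum_iC_i/D_i$ in quasi-polynomial time. For implicit deadlines this yields a relative error. The result is theoretical: the exponent grows very quickly with $m$ and $1/\varepsilon$. Unlike~\cite{BC,LGG}, we allow releases at arbitrary real times.

The main obstacle is that deadlines cannot simply be rounded, because they determine priorities. Consider three jobs of size $2$ on two processors. If their relative deadlines are equal, jobs are served in order of release, and both processors are busy together for at most $2$ time units. If one relative deadline is shorter by $2$, however large they all are, a preemption raises this to $3$. Nor can we bound the effect job by job, since such local patterns may fill the whole schedule.

Our main contribution is a rounding that preserves the worst case nonetheless (Theorem~\ref{thm:round}). We show that, up to a small error, a bounded number of priority labels explains any schedule. We then restore the order of these labels after rounding, by changing which task issues which job. The rounded task set is analysed by a hierarchy of automata of quasi-polynomial size.

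\paragraph{Paper organization.}
Section~\ref{sec:problem} states the problem and the result. Section~\ref{sec:sim} gives a quantitative simulation relation. Section~\ref{sec:bundles} introduces the labels, and Section~\ref{sec:round} proves the rounding theorem. Section~\ref{sec:reach} reduces the rounded problem to reachability, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} proves a lemma of Section~\ref{sec:bundles}.

\section{Problem definition}\label{sec:problem}

A task set $\tau$ has $n\ge2$ tasks, each with an execution requirement $C_i$, a relative deadline $D_i$ and a minimum interarrival time, or period, $T_i\ge D_i$. These are positive rationals written in binary, and $N$ is the length of the input. The \emph{density} of task $i$ is $C_i/D_i$, and $\dens(\tau)=\sum_iC_i/D_i$. Jobs are independent and sequential, and they may be preempted and migrated.

\begin{definition}[Job set]
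A \emph{job set} $J$ is a finite set of jobs with release times $r_j$, sizes $c_j$ and a strict priority order. A job \emph{precedes} those of lower priority. It is \emph{active} while it has released work left. The schedule of $J$ at speed $s$ always runs the first $m$ active jobs, or all of them if there are fewer. We write $\sigma(J)$ for the infimum of the speeds at which $J$ is finished at time $0$.
\end{definition}

\begin{definition}[Scenario and threshold]
A \emph{scenario} of $\tau$ is a job set in which the jobs of task $i$ have size $C_i$, are released at least $T_i$ apart, and have deadlines $d_j=r_j+D_i\le0$. Jobs are ordered by deadline, with ties broken arbitrarily. The \emph{threshold} $s^*(\tau)$ is the supremum of $\sigma(J)$ over all scenarios.
\end{definition}

If a job misses its deadline under EDF, we can remove the jobs that it precedes and translate its deadline to $0$. With the monotonicity shown in Section~\ref{sec:sim}, it follows that EDF schedules $\tau$ at every speed above $s^*(\tau)$ and at no speed below it.

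\begin{theorem}\label{thm:main}
For every fixed $m$ and $\varepsilon>0$ there is a deterministic algorithm that, given a constrained-deadline task set $\tau$, computes in time $2^{(\log N)^{O(1)}}$ a number $v$ such that
\[|v-s^*(\tau)|\le\varepsilon\dens(\tau).\]
\end{theorem}

\begin{corollary}
Fix $m$, $\varepsilon$ and $\beta$. The following can be done in quasi-polynomial time.
\begin{enumerate}
\item If $T_i\le\beta D_i$ for all $i$, and in particular for implicit deadlines, approximate $s^*(\tau)$ within a factor $1+\varepsilon$.
\item If $\dens(\tau)\le\beta$, run a test that accepts only task sets that are EDF-schedulable at speed $1$, and accepts all those that are EDF-schedulable at speed $1-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Long periodic scenarios show that $\sum_iC_i/T_i\le m\,s^*(\tau)$. In the first case we thus have $\dens(\tau)\le\beta m\,s^*(\tau)$. In the second case, compute $v$ with error at most $\varepsilon/3$ and accept iff $v+\varepsilon/3<1$.
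\end{proof}

\section{Remaining work simulation relation}\label{sec:sim}

In this section the work of a job may arrive in several portions. Consider two schedules $\mathcal A$ and $\mathcal B$ with the same priority order and with speeds $s_{\mathcal A}\ge s_{\mathcal B}$. Let $a_j(t)$ and $b_j(t)$ be the remaining released work of job $j$ in each of them, and let
\[\Phi(t)=\sum_j\max\{a_j(t)-b_j(t),0\}.\]
Intuitively, $\mathcal B$ simulates $\mathcal A$ when $\Phi=0$, and otherwise $\Phi$ measures how far it is from doing so.

\begin{lemma}\label{lem:phi}
Between arrivals, $\Phi$ does not increase. While $\Phi>0$ and $\mathcal A$ has at most $m$ active jobs, it decreases at rate at least $s_{\mathcal A}-s_{\mathcal B}$.
\end{lemma}
\begin{proof}
Take an interval on which the running sets and the set $E=\{j:a_j>b_j\}$ are constant. It suffices for the first claim that $\mathcal A$ runs at least as many jobs of $E$ as $\mathcal B$ does. This is clear unless some $j\in E$ runs in $\mathcal B$ and waits in $\mathcal A$. In that case $\mathcal A$ runs $m$ jobs that precede $j$. Those outside $E$ are active in $\mathcal B$, so they run in $\mathcal B$ too, and the count follows. If $\mathcal A$ has at most $m$ active jobs, it runs all of $E$, which gives the second claim.
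\end{proof}

An arrival increases $\Phi$ by at most the work that $\mathcal A$ receives in excess of $\mathcal B$. We obtain two consequences.
\begin{itemize}
\item \emph{Monotonicity.} Adding work or lowering the speed never decreases the remaining work of any job.
\item \emph{Contraction.} Adding work of total size $X$ increases the work executed after any given instant by at most $X$.
\end{itemize}
A small increase of speed absorbs extra work completely, provided that little of it arrives near time $0$.

\begin{lemma}\label{lem:absorb}
Let $\sigma(J)\le1$ and $0<\gamma\le1$. Let $J^+$ be $J$ with extra work arriving before time $0$, of which at most $\gamma\ell$ arrives in $[-\ell,0)$ for each $\ell$. Then $\sigma(J^+)\le\sigma(J)+3\sqrt\gamma$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ schedule $J$ at a speed $s>\sigma(J)$. Let $\mathcal A$ schedule $J^+$ at speed $s+\rho$, where $\rho=2\gamma+\sqrt{\gamma s}$. Suppose that $\Phi(0)>0$, and let $-\ell$ be the last instant at which $\Phi$ jumps from zero.

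Since $\mathcal B$ is finished at time $0$, $\mathcal A$ executes at most $(ms+\gamma)\ell$ work in $[-\ell,0]$. It therefore has at most $m$ active jobs for a time of at least $(\rho-\gamma)\ell/(s+\rho)$. Lemma~\ref{lem:phi} gives
\[\Phi(0)\le\gamma\ell-\rho(\rho-\gamma)\ell/(s+\rho)\le0,\]
a contradiction. Hence $\sigma(J^+)\le s+\rho$, and we let $s$ decrease to $\sigma(J)$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\sigma(J)\le1$. Obtain $J'$ by deleting jobs and moving releases to other negative times, keeping the priority order. A deleted job costs its size, and a move by a distance $\theta$ costs $2\theta$. If the jobs originally released in $[-\ell,0)$ cost at most $\gamma\ell$ for each $\ell$, where $\gamma\le1$, then $\sigma(J')\ge\sigma(J)-3\sqrt\gamma$.
\end{lemma}
\begin{proof}
Consider a job of size $c$ moved between $r$ and $r+\theta$, in either direction, and let $x=\min\{c,2\theta\}$. At speeds up to $2$, releasing $c$ at $r$ gives the same schedule as releasing $x$ at $r$ and $c-x$ at $r+\theta$. Let $J_0$ keep only the portion $c-x$ at $r+\theta$ of each job that is not deleted. Monotonicity gives $\sigma(J_0)\le1$ and $\sigma(J')\ge\sigma(J_0)$. Lemma~\ref{lem:absorb} gives $\sigma(J)\le\sigma(J_0)+3\sqrt\gamma$.
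\end{proof}

In a scenario, the jobs of one task have disjoint windows $[r_j,d_j)$. Thus
\begin{equation}\label{eq:dens}
\text{task $i$ releases at most $\ell C_i/D_i$ work in $[-\ell,0)$.}
\end{equation}
Applied to the last interval in which some job is always active, this gives $s^*(\tau)\le\dens(\tau)$. When $\dens(\tau)\le1$, it also shows that removing tasks of total density $\gamma$ lowers the threshold by at most $3\sqrt\gamma$.

Finally, a near miss turns into a substantial one at a slightly lower speed.

\begin{lemma}\label{lem:late}
Let $0<\delta<s\le1$. Suppose that, at speed $s$, a job $j$ released at $r$ is unfinished at $r+(1-\delta^2/8)D$. Then, at speed $s-\delta$, at least $\delta^2D/8$ work in total remains at $r+D$.
\end{lemma}
\begin{proof}
Let $t$ be the time for which $j$ runs in $[r,r+(1-\delta^2/8)D]$ at speed $s$. By monotonicity it runs no longer in this interval at the lower speed. If $t\ge\delta D/4$, its own remaining work at $r+D$ is at least $\delta t-\delta^2D/8\ge\delta^2D/8$.

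Otherwise the faster schedule executes at least $ms(1-\delta^2/8-\delta/4)D$ work in $[r,r+D]$. The slower one starts with at least as much work and executes at most $m(s-\delta)D$. The difference is at least $\delta^2D/8$.
\end{proof}

\section{Bundles of jobs}\label{sec:bundles}

We now show that most of a priority order is irrelevant. Fix a job set $J$ and its schedule at unit speed, which we call the \emph{reference}.

\begin{definition}[Bundling]
An \emph{$(\alpha,M)$-bundling} discards some jobs and partitions the others into \emph{bundles}. A bundle $b$ has total size $w_b$ and a \emph{label} $q_b\in\{1,\dots,M\}$. Its \emph{span} $I_b$ is the smallest half-open interval outside which none of its jobs is active in the reference. We require the following.
\begin{enumerate}
\item[(B1)] Two bundles with intersecting spans have different labels, and all jobs of the one with the smaller label precede all jobs of the other.
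\item[(B2)] $|I_b|\le Mw_b/\alpha$.
\item[(B3)] Either $b$ is a single job, or it is \emph{saturating}. This means that its jobs have size at most $\alpha w_b$ and that, throughout $I_b$ except for a time $\alpha w_b$, all $m$ processors run jobs that are discarded or have label at most $q_b$.
\end{enumerate}
For a job $j$ in bundle $b$ we write $w_j=w_b$ and $q_j=q_b$, and we call $I_b$ the span of $j$.
\end{definition}

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:bundle}
Let $1/\alpha$ be an integer and $M=3^{2/\alpha^3}$. If $J$ has total size at most $V$ and its releases lie in an interval of length $V$, then $J$ has an $(\alpha,M)$-bundling that discards at most $5\alpha V$ work.
\end{lemma}

Intuitively, a saturating bundle acts on other jobs only through its volume, so the order inside it does not matter.

\begin{lemma}\label{lem:stable}
Take a bundling of a job set of total size at most $V$. Discard any further jobs, keeping the numbers $w_b$ and the spans, and let $X$ be the total discarded work. Give each remaining job a release in $[r_j,r_j+\alpha w_j]$. Choose any priority order that agrees with the labels on bundles with intersecting spans. Then the work executed after time $0$ decreases by at most $X+3m\alpha V$.
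\end{lemma}
\begin{proof}
We add auxiliary jobs to the new job set. For each maximal interval in which a discarded job runs in the reference, add a job of top priority with that start and that length. To each nonempty bundle $b$, add $3m$ jobs of size $\alpha w_b$, released at the start of $I_b$ and placed immediately after one of its jobs in the order. The added work is at most $X+3m\alpha V$. By contraction, it suffices to show that the enlarged set always keeps at least as many processors busy as the reference.

We prove the following by induction on the label of $b$. At each $t\in I_b$, count the active jobs that have top priority or belong to bundles of label at most $q_b$ whose spans contain $t$. This count is at least the number of processors that the reference gives at $t$ to discarded jobs and to labels at most $q_b$.

Let $h(t)$ be the number of processors that the reference gives to discarded jobs and to labels below $q_b$. By induction, at least $h(t)$ of the counted jobs precede all of $b$. So $b$ receives at most $m-h(t)$ processors. If all jobs of $b$ are discarded, there is nothing more to prove.

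Suppose that $b$ is a single job. It waits in the reference only when $h(t)=m$, so it now finishes no earlier. Before its delayed release, the added jobs of $b$ are active. Hence $b$ has an active job throughout $I_b$, as required.

Suppose that $b$ is saturating. The service that it receives up to $t$ exceeds the reference service of its remaining jobs by at most $m\alpha w_b$. Of that reference service, at most $m\alpha w_b$ goes to jobs whose delayed release is after $t$. With the added work $3m\alpha w_b$, the bundle therefore has at least $m\alpha w_b$ work pending. It thus has at least $m$ active jobs.
\end{proof}

\section{Rounding the deadlines}\label{sec:round}

Fix a small $\delta>0$ with $1/\delta$ an integer. Let $\gamma=\delta^2$, $G=8/\gamma$ and $B=G^{2/\gamma}$. The threshold scales with the execution requirements, so we may assume that $\dens(\tau)=1/2$. We prepare $\tau$ as follows.
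\begin{enumerate}
\item Round each $C_i$ down to $\lceil\log_2(1/\gamma)\rceil+1$ significant bits.
\item Remove the tasks of density below $\gamma/n$.
\item Define the scales $\Theta_p=G^{o}B^p$ for $p\in\mathbb Z$, and remove each task with a scale in $(D_i/G,\,GD_i)$. A task is removed for at most two of the offsets $o\in\{0,\dots,2/\gamma-1\}$. We choose an offset that removes density at most $\gamma$.
\end{enumerate}
The threshold changes by at most $\gamma+3\sqrt{2\gamma}\le6\delta$.

\emph{Cluster} $p$ consists of the tasks with $G\Theta_{p-1}\le D_i\le\Theta_p/G$. A \emph{class} consists of the tasks of one cluster that have the same $C_i$. We call a task set \emph{prepared} if its density is at most $1$, its $C_i$ are rounded as above, and each task has density at least $\gamma/n$ and lies in a cluster. From now on, constants hidden by $O(\cdot)$ depend only on $m$ and $\delta$. A cluster has $O(\log n)$ classes.

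\begin{definition}[Close task sets]
Let $\tau$ and $\tau'$ be prepared, with the same tasks, the same $C_i$ and the same classes. We say that $\tau'$ is \emph{$Z$-close} to $\tau$ if all ratios $D'_i/D_i$ and $T'_i/T_i$ lie within $4/Z$ of $1$, and each class satisfies the following. Number its $\nu$ tasks by nondecreasing $D_i$.
\begin{enumerate}
\item If $\nu\le Z$, then $D'_i=D_i$ for all $i$.
\item $D_a\le D'_i$ whenever $a\le i-\lceil\nu/Z\rceil$, and $D'_i\le D_a$ whenever $a\ge i+\lceil\nu/Z\rceil$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:round}
There is an integer $Z=(\log 2n)^{O(1)}$, computable from $m$, $\delta$ and $n$, such that $s^*(\tau')\ge s^*(\tau)-6\delta$ whenever $\tau'$ is $Z$-close to $\tau$.
\end{theorem}

The proof takes the rest of this section. We start from a bad scenario of $\tau$, keep its jobs almost in place, and redistribute them among the tasks so that the deadlines of $\tau'$ reproduce the order of the labels. We may assume that $s^*(\tau)>6\delta$.

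\paragraph{Step 1: a reference schedule.}
Call a job \emph{late} if it is unfinished at time $d_j-D_j/G$, where $D_j$ is the relative deadline of its task. The \emph{layered order} puts lower clusters first and orders each cluster by deadline. Until some job is late, an active job of a cluster above $p$ has its deadline at least $\Theta_p$ ahead, whereas an active job of cluster $p$ has it at most $\Theta_p/G$ ahead. Up to that instant, the layered schedule and the EDF schedule therefore coincide.

At speed $s^*(\tau)-\delta$, some scenario has a late job. Take the first job to become late, remove the jobs that it precedes, and translate its deadline to $0$. Let $\widehat\Theta$ be the scale of its cluster. All remaining jobs of higher clusters are finished at $-\widehat\Theta$, since they would otherwise have been late earlier. The work pending at $-\widehat\Theta$ is thus at most $\widehat\Theta/G$. Replace the earlier history by this pending work, and use the layered order.

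By Lemma~\ref{lem:late}, at speed $s^*(\tau)-2\delta$ at least $\delta^2\widehat\Theta/(8B)$ work remains at time $0$. Some of it remains at
\[t_1=\delta^2\widehat\Theta/(16mB).\]
Now remove the pending work, using Lemma~\ref{lem:absorb} with the origin at $t_1$. We obtain a set $J$ of jobs of $\tau$, with legal releases in $[-\widehat\Theta,0)$ and deadlines at most $0$, whose layered schedule at speed $s=s^*(\tau)-4\delta$ is unfinished at $t_1$.

We measure sizes in execution time at speed $s$. The total size is then at most $V=\widehat\Theta/\delta$, and at least $t_1$ work is executed after time $0$. Apply Lemma~\ref{lem:bundle} with $\alpha=\delta^3/(256m^2B)$. We shall discard at most $7\alpha V$ more work. Below, ``job'' means a job not yet discarded, and $\Theta$ is the scale of the cluster under discussion, so that $\Theta/B\le D_j\le\Theta/G$.

\paragraph{Step 2: separating the magnitudes.}
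We use the following pigeonhole argument. For $0<a<1<c$, the intervals $(a^{c^{i+1}},a^{c^i})$ with $0\le i<1/\alpha$ are disjoint. If a number is attached to each job, one of these intervals therefore carries at most $\alpha V$ work.

Let $c_1$ be a large constant, to be fixed in Step 4, and let $c_2=2\cdot10^Mc_1^{1/\alpha}$. Let $z_0=1/(c_0\log 2n)$. We take the constant $c_0$ so large that a cluster has at most $1/z_0$ classes, that $z_0$ is small compared with all constants below, and that all losses written $O(z)V$ below total at most $\alpha V$. Let $Z$ be an integer of order $z_0^{-c_2^{1/\alpha}}$ and at least that large.

Attach to each job the two numbers $w_j/\Theta$ and $1/\nu$, where $\nu$ is the size of its class. Use $a=z_0$ and $c=c_2$. After discarding $2\alpha V$ work, we have numbers $z\le z_0$ and $z'=z^{c_2}$ such that:
\begin{itemize}
\item each job is \emph{thick} ($w_j\ge z\Theta$) or \emph{thin} ($w_j\le z'\Theta$);
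\item its class is \emph{small} ($\nu\le1/z$) or \emph{large} ($\nu\ge1/z'$).
\end{itemize}
For each label $q$, put $x_q=z^{10^{M-q}}$.

Consider the first and the last job, in priority order, of each original bundle $b$. If $w_b\ge z\Theta$ for the cluster of such a job, its deadline is an \emph{anchor}. This anchor is \emph{visible} to the jobs of that cluster whose spans meet $I_b$. Attach to each job the distance from its deadline to the nearest visible anchor, divided by $\Theta$. Use $a=x_1$ and $c=c_1$. After discarding $\alpha V$ work, we have numbers $\zeta$ and $\zeta'=\zeta^{c_1}$ such that each job is:
\begin{itemize}
\item \emph{special}, with its deadline within $\zeta'\Theta$ of a visible anchor; or
\item \emph{ordinary}, with its deadline at least $\zeta\Theta$ from all visible anchors.
\end{itemize}
Step 4 will choose $\eta\in[\sqrt{\zeta'},\zeta^2]$. We put $g=\eta/(4(M+1)B)$. Then
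\begin{equation}\label{eq:order}
1/Z\le z'\le\eta^4,\qquad \zeta'\le\eta^2,\qquad \sqrt\eta\le\zeta\le x_1\le\dots\le x_M=z.
\end{equation}

\paragraph{Step 3: what must be constructed.}
Each remaining job $j$ will receive a new release $r'_j\in[r_j,r_j+\alpha w_j]$ and a \emph{donor} $\pi(j)$. The donor is a job of $J$ in the same class, possibly a discarded one, and $\pi$ is injective. Job $j$ is then issued by the task of its donor, with the deadline and period of $\tau'$ divided by $1+\eta$. Its new deadline is
\[d'_j=r'_j+D'_{\pi(j)}/(1+\eta).\]
Call $(j,k)$ a \emph{pair} if $j$ and $k$ are in the same cluster, their spans intersect, and $q_j<q_k$. By (B1), a pair has $d_j\le d_k$. We shall ensure that
\begin{align}
&-g\Theta/4\le r'_j-r_{\pi(j)}\le\frac{\eta D_{\pi(j)}}{1+\eta}-g\Theta/2&&\text{for each job $j$,}\label{eq:legal}\\
&d'_j<d'_k&&\text{for each pair $(j,k)$.}\label{eq:pair}
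\end{align}
Note that $\eta D_j/(1+\eta)\ge2(M+1)g\Theta$, and that \eqref{eq:legal} implies
\begin{equation}\label{eq:near}
d_{\pi(j)}-2\eta\Theta\le d'_j\le d_{\pi(j)}.
\end{equation}

Let us first check that this proves the theorem. By \eqref{eq:legal}, two new releases of a task with parameters $D$ and $T$ are separated by at least
\[T-\frac{\eta D}{1+\eta}+\frac{g\Theta}4=\frac{T+\eta(T-D)}{1+\eta}+\frac{g\Theta}4\ge\frac{(1+4/Z)T}{1+\eta}.\]
So the new releases are legal. By \eqref{eq:near}, all new deadlines are at most $0$. By \eqref{eq:pair}, the new layered order agrees with the labels on intersecting spans. Since $12\alpha V+3m\alpha V<t_1$, Lemma~\ref{lem:stable} shows that some work remains at time $0$.

Stretch time by $1+\eta$. We obtain legal releases of $\tau'$ for which the layered schedule at speed $s/(1+\eta)$ has a late job. Hence the EDF schedule has one too. Apply Lemma~\ref{lem:late} to that job and those that precede it. This gives $s^*(\tau')\ge s/(1+\eta)-\delta\ge s^*(\tau)-6\delta$.

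\paragraph{Step 4: special jobs.}
For each special job we shall arrange that
\begin{equation}\label{eq:special}
\bigl|d'_j-d_j+(M+1-q_j)g\Theta\bigr|\le g\Theta/3,\qquad |d_{\pi(j)}-d_j|\le2\zeta'\Theta.
\end{equation}
This gives \eqref{eq:pair} for pairs of special jobs. It also gives \eqref{eq:legal}, because
\[r'_j-r_{\pi(j)}=\frac{\eta D_{\pi(j)}}{1+\eta}+d'_j-d_{\pi(j)}+O(\Theta/Z).\]
A thick special job is its own donor. We obtain \eqref{eq:special} by delaying it by at most $\eta\Theta\le\alpha w_j$.

A thin special job cannot be delayed that much. It keeps its release, and we look for a donor with the right relative deadline. Assign each such job to an anchor $e$ within $\zeta'\Theta$ of its deadline. A \emph{population} consists of the jobs with the same anchor, class and label. Discard the populations with work below $z^3\Theta$. An anchor has at most $M/z$ populations and comes from a bundle of size at least $z\Theta$, so this costs $O(z)V$.

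The releases of a population lie in $[e-\Theta,e)$. Let $R=100(M+1)B/\alpha$. For an integer $i$, cut this interval into $R^i$ \emph{cells} of length $u=\Theta R^{-i}$. The cells for $i-1$ are called \emph{blocks}. Let $\mu_i$ be the distribution of the releases over the cells, and let $\bar\mu_i$ spread the mass of each block evenly over its cells. Put $\xi_i=i\ln R-\mathrm H(\mu_i)$, where $\mathrm H$ is the entropy. Then $\xi_0=0$, and $\xi_i-\xi_{i-1}$ is the relative entropy of $\mu_i$ with respect to $\bar\mu_i$. Pinsker's inequality gives
\[\xi_i-\xi_{i-1}\ge\tfrac12\|\mu_i-\bar\mu_i\|_1^2.\]

To each $i$ associate $g=10R^{-i}$ and the corresponding $\eta$. Consider the values of $i$ with $\eta\in[\sqrt{\zeta'},\zeta^2]$. We fix $c_1$, in terms of $R$ and $\alpha$, so that there are at least $8\alpha^{-2}\ln(1/z)$ of them. For these values, thin spans are shorter than $u$, by (B2) and \eqref{eq:order}. The jobs of a population released in one cell thus have work at most $2mu$. Each cell therefore has probability at most $2mR^{-i}/z^3$, and
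\[\xi_i\le\ln(2m/z^3)\le4\ln(1/z).\]
By Cauchy--Schwarz, the average of $\|\mu_i-\bar\mu_i\|_1$ over these $i$ is at most $\alpha$ for each population. We choose one $i$, common to all clusters, for which the average over the populations, weighted by work, is at most $\alpha$. This fixes $\eta$ and $g$.

For a job $j$ in a population with label $q$, condition \eqref{eq:special} holds if its donor is in the same population and is released within $2u=g\Theta/5$ of
\[r_j-\eta(e-r_j)+(1+\eta)(M+1-q)g\Theta.\]
The offset from $r_j$ is at most $2\eta\Theta$ in absolute value. Within a block it varies by at most $\eta Ru\le u/4$. In each block we can therefore use one offset, equal to a whole number of cells and at most $\alpha R$ cells. Give as many jobs of each cell as possible distinct donors in the target cell, if that cell is in the same block. The fraction of the population left without a donor is at most $2\|\mu_i-\bar\mu_i\|_1+\alpha$. Discarding these jobs costs at most $3\alpha V$.

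\paragraph{Step 5: ordinary jobs.}
A thick ordinary job keeps its release and is its own donor, which satisfies \eqref{eq:legal}.

For each cluster, cut the time axis into \emph{segments} of length $g\Theta/8$. Discard the thin jobs, special or ordinary, whose spans do not lie in one segment. For a random position of the segments, this happens to each job with probability $O(z'/\eta)$, so some position costs $O(z)V$.

Also discard the thin jobs in each segment that contains an endpoint of the span of a bundle $b$ with $w_b\ge z\Theta$. These jobs run inside the segment. Summed over the clusters, the loss due to $b$ is a geometric series of total $O(\eta w_b/z)$. This costs $O(z)V$ as well. Now all thin jobs of a segment see the same anchors.

A \emph{group} consists of the thin ordinary jobs with the same segment, class and label. They belong to distinct tasks. A job $j$ in a group with label $q$ receives the release
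\[r'_j=r_j+x_qw_j/(1+\eta)\]
and a donor in its own group. Then $|r'_j-r_{\pi(j)}|\le g\Theta/4$, so \eqref{eq:legal} holds. Put $\Delta_j=D'_{\pi(j)}-D_j$. In a small class we take $\pi(j)=j$, so that $\Delta_j=0$.

In a large class of $\nu$ tasks, discard the groups with fewer than $\eta^2\nu$ jobs. The class has $O(\widehat\Theta/(\eta\Theta))$ groups. If its jobs have size $c$, it thus loses $O(\eta\widehat\Theta\nu c/\Theta)$ work. The numbers $\nu c/\Theta$ sum to at most $\dens(\tau)/s$ over all classes, so the total cost is $O(z)V$.

Sort each remaining group $\Gamma$ of a large class in the order of the class, with relative deadlines $D_{(1)}\le D_{(2)}\le\cdots$. Let $t=\lceil x_q|\Gamma|\rceil$. By \eqref{eq:order}, $2\lceil\nu/Z\rceil\le t\le2x_q|\Gamma|$. The job $j$ in position $a$ takes the job in position $a+t$ as its donor. The last $2t$ jobs are discarded, at a total cost of $O(z)V$. Closeness gives
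\begin{equation}\label{eq:rank}
D_{(a+\lceil t/2\rceil)}\le D_j+\Delta_j\le D_{(a+2t)}.
\end{equation}

\paragraph{Step 6: pairs separated by an anchor.}
Let $j$ be ordinary and let $e$ be an anchor visible to it. We claim that $d'_j$ is on the same side of $e$ as $d_j$, at distance at least $\zeta\Theta/2$. If $j$ is thick, this follows from \eqref{eq:near}. If $j$ is thin, its donor is ordinary, sees $e$ and has the same label. By (B1), both jobs precede the bundle of $e$ or both follow it. So their deadlines are on the same side of $e$, and \eqref{eq:near} applies again.

The deadline of a special job moves by at most $\eta\Theta$. Now consider a pair $(j,k)$ with at least one ordinary job.
\begin{itemize}
\item Suppose that $j$ is thick. The last job of its bundle lies between $j$ and $k$ in the layered order. Its deadline is therefore an anchor in $[d_j,d_k]$ that is visible to both, and the claim gives \eqref{eq:pair}. If $k$ is thick, use the first job of its bundle.
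\item Suppose that both are thin and one is special. They lie in the same segment, so the anchor of the special job is visible to the other. The claim again gives \eqref{eq:pair}.
\end{itemize}

\paragraph{Step 7: pairs of thin ordinary jobs.}
Such a pair lies in one segment and may violate \eqref{eq:pair}. We discard one job of each violating pair, and show that this costs $O(z)V$.

For a segment and a label $q$, we define a set of \emph{marks}. It contains the relative deadlines of all small classes of the cluster. It also contains every $\lceil t/2\rceil$-th relative deadline of each large-class group with this segment and label. There are at most $2/x_q^2$ marks. By \eqref{eq:rank}, the interval $[D_k,D_k+\Delta_k]$ contains a mark for each thin ordinary job $k$ with this segment and label.

Let $(j,k)$ be a violating pair. Put $x=x_{q_j}$ and $y=x_{q_k}$, so that $x\le y^{10}$. We have
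\[(1+\eta)d'_j=d_j+\eta r_j+xw_j+\Delta_j,\]
and similarly for $k$. By (B2) and \eqref{eq:order}, $\eta|r_j-r_k|\le x(w_j+w_k)/2$. Thus $d'_j\ge d'_k$ implies
\begin{equation}\label{eq:viol}
(d_k-d_j)+yw_k/2+\Delta_k\le2xw_j+\Delta_j,
\end{equation}
where all terms are nonnegative.

\emph{Case 1: $\Delta_j\le\sqrt x\,w_j$.} We discard $k$. Fix the bundle of $j$ and the label of $k$. Let $e$ be the deadline of the last job of that bundle. This job determines the cluster, and hence the segment, and $d_j\le e\le d_k$. With $\theta=3\sqrt x\,w_j$, inequality \eqref{eq:viol} gives
\[d_k\in[e,e+\theta],\qquad\Delta_k\le\theta,\qquad w_k\le2\theta/y.\]
So $D_k$ is within $\theta$ of a mark, and $r_k=d_k-D_k$ lies in one of $2/y^2$ fixed intervals of length $2\theta$. By (B2), $k$ finishes within $O(\theta/y)$ of its release. All such jobs $k$ therefore run in a set of instants of measure $O(\theta/y^3)=O(z)w_j$. Summing over bundles and labels gives $O(z)V$.

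\emph{Case 2: $\Delta_j>\sqrt x\,w_j$.} We discard $j$, which belongs to a group $\Gamma$ of a large class. The right side of \eqref{eq:viol} is at most $3\Delta_j$. By (B2),
\[|D_k-D_j|\le d_k-d_j+|r_k-r_j|=O(\Delta_j/\sqrt x).\]
Hence $D_j$ is within $O(\Delta_j/\sqrt x)$ of a mark for the label of $k$.

Fix that mark and a power of two $\Delta$ with $\Delta\le\Delta_j<2\Delta$. Then $D_j$ lies in one of $O(1/\sqrt x)$ half-open intervals of length $\Delta$. Each of them contains $D_j$ for at most $2t$ such jobs of $\Gamma$, since otherwise \eqref{eq:rank} would give $\Delta_j<\Delta$ for the first one. There are $O(\log(n/x))$ choices of $\Delta$, because $\sqrt x\,\gamma\Theta/(nB)\le\Delta_j\le\Theta$. For each label of $k$, the discarded fraction of $\Gamma$ is therefore
\[O\bigl(\sqrt x\,y^{-2}\log(n/x)\bigr)=O\bigl(x^{3/10}\log(n/x)\bigr)=O(z).\]
The jobs of a group have equal sizes, so this costs $O(z)V$.

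Conditions \eqref{eq:legal} and \eqref{eq:pair} now hold. Since Step 1 we have discarded at most $(2+1+3+1)\alpha V=7\alpha V$ work. By Step 3, this proves Theorem~\ref{thm:round}.\qed

\section{Solving the rounded problem}\label{sec:reach}

Let $\tau$ be the prepared input. Sort each class by deadline, and cut it greedily into runs of at most $\lceil\nu/Z\rceil$ tasks whose deadlines are within a factor $1+1/Z$. There are $O(Z)$ runs per class. Define $\tau'$ by giving each task the smallest deadline of its run, and by rounding $T_i$ up to a multiple of $2^{\lfloor\log_2T_i\rfloor}/Z$. Let $\tau^+$ be $\tau'$ with its periods multiplied by $1+2/Z$.

Then $\tau^+$ is $Z$-close to $\tau$, and $\tau$ is $Z$-close to $\tau'$. Theorem~\ref{thm:round} gives
\begin{equation}\label{eq:sandwich}
s^*(\tau)-6\delta\le s^*(\tau^+)\le s^*(\tau')\le s^*(\tau)+6\delta.
\end{equation}
In the rest of this section, $C$, $D$ and $T$ are parameters of $\tau'$.

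These parameters may span an exponential range, so we split the tasks into levels. Let $W=\max\{Z,n/\gamma^2\}$, $Q=W^{3/\gamma}$ and $F_h=F_0Q^h$. A task has \emph{level} $h$ if $WF_{h-1}\le C$ and $D\le F_h/W$. Since $D\le WC$, a task has no level for at most three of any $3/\gamma$ consecutive powers of $W$ used as $F_0$. We choose $F_0$ so that the tasks without a level have density at most $\gamma$, and the others have levels in $\{1,\dots,H\}$, with $H$ polynomial in $N$. Put $P=HW$.

A \emph{frame} of level $h$ is an interval between consecutive multiples of $F_h$. It consists of $Q$ \emph{slots}, which are frames of level $h-1$. A \emph{type} consists of the tasks of level $h$ that agree on $C$, $D$ and $\min\{T,F_h\}$. The period $T$ of the type is this last value. Each level has $(\log2n)^{O(1)}$ types.

Intuitively, all that a job needs to know about the lower levels is how often they leave $q$ processors free, for each $q\le m$. We record this in a vector $y=(y_1,\dots,y_m)$, with $y_q=0$ for $q>m$. Fix a speed $s\in(0,1]$ and let $Y_0=\{(1,\dots,1)\}$.

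\begin{definition}[Plan]
A \emph{plan} for a frame of level $h$ assigns a vector of $Y_{h-1}$ to each slot and lists jobs of level $h$. Each job has a type, a deadline $d$ at a slot boundary of the frame, and a rank in $\{1,\dots,nQ\}$. Jobs are ordered by deadline, then rank, then type, and no two agree on all three. A job \emph{covers} the slots from the first boundary at or after $d-D$, which must be in the frame, up to a boundary $f\le d$, called its \emph{end}. We require the following.
\begin{enumerate}
\item The ends of the jobs of one type are nondecreasing in their order.
\item For a type with $\nu$ tasks, cut time into half-open intervals of length $T/Z$ from the start of the frame. Any $Z+1$ consecutive intervals contain at most $\nu$ deadlines of that type.
\item The $q$-th job covering a slot with vector $y$ is charged $y_qF_{h-1}$. The total charge of a job is at most $C/s$.
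\end{enumerate}
The plan \emph{fails} if some job has $f\ge d-F_{h-1}$. It is \emph{closed} if $d+T$ is at most the end of the frame for every job.

The $q$-th entry of the \emph{profile} of a plan is the average of $y_{q+a}$ over the slots, rounded up to a multiple of $1/P$. Here $y$ is the vector of the slot and $a$ is the number of jobs covering it. We let $Y_h$ be the set of profiles of closed plans.
\end{definition}

\begin{lemma}\label{lem:sound}
If some plan fails, then $s^*(\tau')\ge s-3/W$.
\end{lemma}
\begin{proof}
Replace the vector of each slot, recursively, by a closed plan with that profile. Release each job at $d-D$. By condition 2, the jobs of a type in one frame can be assigned to its tasks in round-robin order, at least $T$ apart. A type with $T=F_h$ has at most one job per task, and it occurs in no closed plan. Closedness separates the jobs of different frames. So the releases are legal for $\tau'$.

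By induction on the level, a slot with vector $y$ is covered by at most $m-q$ lower-level jobs for at most a fraction $y_q$ of its length. These jobs have earlier deadlines than any job of the plan that covers the slot. The charge of a job therefore bounds the time, within its covered slots, during which fewer than $m$ jobs preceding it under EDF are covering.

Extend the covered interval of each job back to its release. Extend that of the failing job forward to its deadline. This adds at most two slots, hence at most $2C/W$ time. We may assume that $s>3/W$. At speed $s-3/W$, a job needs more than $C/s+2C/W$ time. By induction on the priority, each job is then unfinished throughout its extended interval. In particular, the failing job misses its deadline.
\end{proof}

\begin{lemma}\label{lem:complete}
If $s^*(\tau^+)>s+9\delta$, then some plan fails.
\end{lemma}
\begin{proof}
Take a scenario of $\tau^+$ with $\sigma>s+9\delta$. Delete the tasks without a level. Delete each job of level $h$ for which $(r,d+T^+)$ contains a negative multiple of $F_h$, where $T^+$ is its period in $\tau^+$. Each multiple removes at most two jobs of a task, so the task loses at most $2C\ell/F_h\le2(C/D)\ell/W$ work in $[-\ell,0)$.

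Round each remaining deadline down to a slot boundary $d^\circ$, and move the release to the first boundary at or after $d^\circ-D$. Keep the original priority order, which ranks can express. Each release moves by at most $C/W$. By \eqref{eq:dens}, the total cost in $[-\ell,0)$ is at most $5\gamma\ell$. By Lemma~\ref{lem:move}, the resulting job set is unfinished at time $0$ at speed $s'=s+2\gamma\le1$.

Let $t^*$ be the earliest rounded deadline that is missed. Consider a frame of level $h$ that ends before $0$ and no later than $t^*$. In this frame, jobs are active only inside their own frames. An active job of a higher level has its deadline at or after the end of this frame, so it follows all jobs of levels at most $h$ in the frame. Let $\varphi_q$ be the fraction of the frame in which at most $m-q$ jobs of levels at most $h$ are active. We show by induction on $h$ that some $y\in Y_h$ satisfies $y_q\le\varphi_q+h/P$ for all $q$. This is trivial for $h=0$.

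For $h\ge1$, give each slot the vector provided by induction, and let each job cover the slots in which it is active. Condition 1 holds because jobs of one type finish in order. Condition 2 holds because, within the frame, the rounded deadlines of a task are at least $(1+2/Z)T-F_{h-1}\ge(1+1/Z)T$ apart.

For condition 3, consider a slot throughout which a job is active and is the $q$-th covering job. The job runs whenever at most $m-q$ lower-level jobs are active. Counting its last slot separately, its charge is at most
\[C/s'+DH/P+C/W\le C/s'+2\gamma C\le C/s.\]
The plan is closed, by the deletions. Every active job of level $h$ is covering, so the profile is at most $\varphi_q+h/P$. This completes the induction.

Finally, apply the same construction to the frame of the job that misses at $t^*$, stopping one slot before $t^*$. Omit the jobs released later, and give the later slots arbitrary vectors. This is a failing plan.
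\end{proof}

\begin{lemma}\label{lem:auto}
Given $Y_{h-1}$, one can compute $Y_h$ and decide whether a plan of level $h$ fails in time $2^{(\log N)^{O(1)}}$.
\end{lemma}
\begin{proof}
We define an automaton whose paths build plans slot by slot. A state contains the slot number, the $m$ sums for the profile, and flags for failure and closedness. For each type it also contains:
\begin{itemize}
\item the deadline, rank and charge of the first $m$ jobs that have not ended, whether or not they have started;
\item the deadline and rank of the last job generated, and whether more will follow;
\item the numbers of deadlines in the last $Z+1$ intervals of condition 2, counted back from that job.
\end{itemize}
The first jobs are guessed initially. One kind of transition ends the first stored job of a type, at a boundary between its start and its deadline, and guesses the next job of that type, if any. The other kind chooses a vector of $Y_{h-1}$ and advances by one slot, updating charges and sums. Transitions that violate conditions 2 or 3 are omitted. A path is complete when it reaches the end of the frame with all jobs ended.

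Whenever a job that is not yet stored covers a slot, so do the $m$ stored jobs of its type, and they precede it. It therefore has charge zero, and it affects neither the other charges nor the profile. Hence complete paths correspond exactly to plans.

A state has $(\log2n)^{O(1)}$ entries of $O(\log N)$ bits, and $|Y_{h-1}|\le(P+1)^m$. A breadth-first traversal finishes within the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize, prepare and round the task set. For each $s\in\{\delta,2\delta,\dots,1\}$, apply Lemma~\ref{lem:auto} to the levels $1,\dots,H$ in turn. Let $v$ be the largest $s$ for which a plan fails, or $0$ if there is none. Lemmas~\ref{lem:sound} and~\ref{lem:complete} give
\[s^*(\tau^+)-10\delta\le v\le s^*(\tau')+\delta.\]
By \eqref{eq:sandwich} and the error of the preparation, $v$ is within $22\delta$ of the threshold of the normalized input, whose density is $1/2$. Take $\delta\le\varepsilon/44$ and undo the normalization.
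\end{proof}

\section{Conclusions and future work}\label{sec:concl}

On a fixed number of processors, the speed gap between exact and sufficient global EDF tests can be made arbitrarily small in quasi-polynomial time. This holds for all implicit-deadline task sets, and for constrained-deadline sets of bounded total density. It rests on a quantitative simulation relation and on the fact that the worst case survives a suitable rounding of the deadlines.

Several questions remain open. For general constrained deadlines, the density can be much larger than the threshold, and we do not obtain a relative error in that case. We do not know whether polynomial time is possible, or whether $m$ can be part of the input. An accepted task set is also schedulable with integer release times, but a rejection may rest on fractional ones. Finally, we used the fact that under EDF a deadline miss amounts to unfinished work at the last deadline. This is false for fixed priorities, which need a different argument.

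\appendix
\section{Proof of Lemma~\ref{lem:bundle}}\label{app}

Let $K=1/\alpha$. All activity refers to the reference schedule, which stays fixed. We refine a partition of the remaining jobs into \emph{parts}, whose spans are defined as for bundles. We maintain the invariant that, of two parts with intersecting spans, one entirely precedes the other. A part $S$ is processed with a parameter $\lambda$ such that its jobs have size at most $\lambda/K$. We start with $S=J$ and $\lambda=K\max_jc_j$.

\emph{Cutting in time.} Call an instant \emph{exposed} if $S$ has an active job and all its active jobs are running. Measure exposed time cumulatively. Cut at the exposed instants where this measure equals a given offset modulo $\lambda$, and discard the jobs of $S$ that are active at a cut. A job $j$ is active for at most $c_j$ exposed time, so a random offset discards it with probability at most $c_j/\lambda$. We choose an offset that discards at most $\sum_{j\in S}c_j^2/\lambda$ work.

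Split the remaining jobs of $S$ according to the connected components of the union of their activity intervals. The span of each component contains at most $\lambda$ exposed time.

\emph{Large components.} A component of size at least $K\lambda$ becomes a bundle. At an instant of its span that is not exposed, some job of $S$ waits, and $m$ jobs that precede it run. By the invariant, each of these is discarded, is in the component, or is in a part that precedes $S$. Once labels satisfy (B1), this bundle is therefore saturating.

\emph{Small components.} In any other component, each job of size above $\lambda/(2K)$ becomes a bundle by itself. We call these jobs \emph{pivots}. If there are $k$ pivots, they split the other jobs by priority into at most $k+1$ parts, which are processed with parameter $\lambda/2$.

These operations preserve the invariant, and the process terminates. The parameters with which a job $j$ is processed halve each time and are at least $Kc_j$. The cuts therefore discard at most $2V/K$ work in total.

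\emph{Labels.} Let $h_j$ be the total number of pivots in the small components that have contained $j$. A small component has size less than $2K^2$ times that of any of its pivots, and each job is a pivot at most once. Hence $\sum_jc_jh_j\le2K^2V$. Discard the bundles with $h_j>2K^3$, which costs at most $V/K$.

Give the initial part the range $\{1,\dots,M\}$, where $M=3^{2K^3}$. Components inherit the range of their part. A small component with $k$ pivots divides its range into $3^k\ge2k+1$ equal subranges, and assigns distinct ones to its pivots and parts in priority order. This is possible for all ancestors of the remaining bundles. Each bundle takes any label in its range. Two bundles with intersecting spans were separated by priority and not by time, so (B1) holds.

\emph{Spans.} All activity lies in an interval of length $2V$. By (B1), each instant lies in at most $M$ spans, so $\sum_b|I_b|\le2MV$. The bundles with $|I_b|>KMw_b$ thus have total size at most $2V/K$. Discarding them gives (B2) and preserves (B1) and (B3). The total discarded work is at most $5V/K$.\qed

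\begin{thebibliography}{99}
\bibitem{AS} K.~Albers and F.~Slomka. An event stream driven approximation for the analysis of real-time systems. In \emph{ECRTS}, 2004.
\bibitem{BC} T.~P. Baker and M.~Cirinei. Brute-force determination of multiprocessor schedulability for sets of sporadic hard-deadline tasks. In \emph{OPODIS}, 2007.
\bibitem{BCL} M.~Bertogna, M.~Cirinei and G.~Lipari. Schedulability analysis of global scheduling algorithms on multiprocessor platforms. \emph{IEEE Trans. Parallel Distrib. Syst.}, 20, 2009.
\bibitem{BM} V.~Bonifaci and A.~Marchetti-Spaccamela. Feasibility analysis of sporadic real-time multiprocessor task systems. \emph{Algorithmica}, 63, 2012.
\bibitem{BMS} V.~Bonifaci, A.~Marchetti-Spaccamela and S.~Stiller. A constant-approximate feasibility test for multiprocessor real-time scheduling. \emph{Algorithmica}, 62, 2012.
\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78, 1980.
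\bibitem{ER} F.~Eisenbrand and T.~Rothvo{\ss}. EDF-schedulability of synchronous periodic task systems is coNP-hard. In \emph{SODA}, 2010.
\bibitem{EY} P.~Ekberg and W.~Yi. Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. In \emph{ECRTS}, 2015.
\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica}, 1, 1981.
\bibitem{GGL} G.~Geeraerts, J.~Goossens and M.~Lindstr\"om. Multiprocessor schedulability of arbitrary-deadline sporadic tasks: complexity and antichain algorithm. \emph{Real-Time Systems}, 49, 2013.
\bibitem{GFB} J.~Goossens, S.~Funk and S.~Baruah. Priority-driven scheduling of periodic task systems on multiprocessors. \emph{Real-Time Systems}, 25, 2003.
\bibitem{HL} R.~Ha and J.~W.~S. Liu. Validating timing constraints in multiprocessor and distributed real-time systems. In \emph{ICDCS}, 1994.
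\bibitem{HM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 32, 1985.
\bibitem{LGG} M.~Lindstr\"om, G.~Geeraerts and J.~Goossens. A faster exact multiprocessor schedulability test for sporadic tasks. arXiv:1105.5055, 2011.
\bibitem{PSTW} C.~A. Phillips, C.~Stein, E.~Torng and J.~Wein. Optimal time-critical scheduling via resource augmentation. \emph{Algorithmica}, 32, 2002.
\bibitem{SL} Y.~Sun and G.~Lipari. A pre-order relation for exact schedulability test of sporadic tasks on multiprocessor global fixed-priority scheduling. \emph{Real-Time Systems}, 52, 2016.
\bibitem{Tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1, 2006.
\end{thebibliography}

\end{document}
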